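# Safe Between Samples: Infinitesimal-Horizon MPC with Second-Order Loss for Smooth Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinitesimal-horizon model predictive control (∂MPC) is known to be safe and stabilizing if a continuous feedback meets a terminal condition and the input is updated continuously. We show that the terminal condition need only hold pointwise. We then remove continuous updating for control-affine systems with convex input constraints, smooth data, and stage costs that are quadratic in the input and have a quadratic lower bound. For every sufficiently small sampling period $\delta$, two small convex programs per sample give recursive feasibility, constraint satisfaction at all times, and exponential stability. No margin in the terminal condition is required. The certified region loses a boundary layer of width $O(\delta^2)$, and the certified cost grows by a factor $1+O(\delta^2)$. Over this class of problems, no sample-and-hold controller improves either order. Holding the original ∂MPC input can lose a layer of order $\delta$.

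## I. Introduction

Model predictive control (MPC) [1] enforces constraints by solving an optimal control problem online, which can be too expensive for embedded hardware. Olucak, de Oliveira, and Cunis [2] shrink the horizon to zero. Their ∂MPC law minimizes the stage cost plus the derivative of an approximate value function, subject to one control barrier function (CBF) constraint [3]. For control-affine dynamics, quadratic costs, and polytopic input sets, this is a quadratic program (QP). Their main theorem gives feasibility, safety, and asymptotic stability, and a sequel treats disturbances [4]. Both results concern an input that is recomputed at every instant. A digital controller holds its input for a period $\delta$, and the safety guarantee can then fail for every small $\delta$ (Section IV).

The usual remedy is to tighten the barrier constraint [5], [6], [7]. The closest result is that of Breeden, Garg, and Panagou [7, Theorem 3], whose tightening shrinks the safe set by only $O(\delta^2)$. It ensures safety provided that an admissible input meets the tightened constraint at every sample. The terminal condition of [2] supplies no such reserve, since it allows the best input to be merely tangent to the boundary.

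Other methods need direct control authority near the boundary [8], give practical safety [9], or give practical stability under an inward-pointing condition [10]. Recursive feasibility under fast sampling is shown in [11] for a finite-horizon reach-avoid MPC. Without state constraints, higher-order accuracy of held inputs is well studied [12], [13]. Barrier constraints have also been imposed on whole sets of states, at vertices [14] or by duality [15]. There too, the difficulty is to stay feasible [16].

To our knowledge, no earlier method obtains feasibility, exact safety, convergence, and a second-order cost bound under sampling from certificates that have no margin. This paper does so by *relaxing* the barrier constraint and paying for the relaxation with the decrease of the value function. The contributions are the following.

*a) Weaker hypothesis:* The conclusions of [2, Theorem 1] hold without a continuous terminal feedback (Theorem 1). For smooth control-affine problems with convex input sets and quadratic input costs (Assumption 2), a linear comparison function always suffices.

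*b) Sampled-data guarantees:* For that class, a convex predictor–corrector scheme is safe and exponentially stabilizing at every sufficiently small fixed period, with second-order loss in region and cost (Theorem 2). The predictor alone remains safe under irregular sampling and measurement errors of size $\delta$ (Corollary 1).

*c) Optimal orders:* Neither loss can be of smaller order over that class, whatever the controller (Proposition 1). The lower bound for the region uses a disc as input set.

Section II states the problem. Section III presents the scheme and proves the guarantees. Section IV gives the lower bounds.

## II. Problem Statement

The plant is
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m. \tag{1}$$
Here $f$ is locally Lipschitz with $f(0,0)=0$, and $\mathcal U$ is compact with $0\in\operatorname{int}\mathcal U$. The state must remain in a closed set $\mathcal X$. The stage cost $L$ is continuous and positive definite on $\mathcal X\times\mathcal U$. The Euclidean norm is written $|\cdot|$.

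### A. Infinitesimal-Horizon MPC

Given an approximate value function $\hat V$ and a barrier $\hat h$, put $\hat{\mathcal R}=\{x\mid \hat h(x)\le0\}$ and
$$H(x,u)=L(x,u)+\langle\nabla\hat V(x),f(x,u)\rangle,\qquad \psi(x,u)=\langle\nabla\hat h(x),f(x,u)\rangle .$$
Let $\alpha:\mathbb R\to\mathbb R$ be of extended class $\mathcal K$, that is, continuous and strictly increasing with $\alpha(0)=0$. The ∂MPC problem of [2] is
$$\min_{u\in\mathcal U}\ H(x,u)\quad\text{subject to}\quad\psi(x,u)\le\alpha(-\hat h(x)). \tag{2}$$

**Assumption 1.** The function $\hat h$ is $C^1$, with $\nabla\hat h\ne0$ on its zero set. The set $\hat{\mathcal R}\subseteq\mathcal X$ is compact and has the origin in its interior. The function $\hat V$ is $C^1$ near $\hat{\mathcal R}$ and positive definite on $\hat{\mathcal R}$. For each $x\in\hat{\mathcal R}$ there is $u\in\mathcal U$ with
$$H(x,u)\le0\quad\text{and, if }\hat h(x)=0,\quad\psi(x,u)\le0. \tag{3}$$

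It follows that $\partial\hat{\mathcal R}=\{\hat h=0\}$ and $\hat h(0)<0$. The tangent cone at a boundary point $x$ is $\{v\mid\langle\nabla\hat h(x),v\rangle\le0\}$.

Closed-loop solutions under a feedback $\kappa:\hat{\mathcal R}\to\mathcal U$ are understood in the sense of Krasovskii, as in [2]. With $F=f(\cdot,\kappa(\cdot))$, they are the absolutely continuous solutions in $\hat{\mathcal R}$ of
$$\dot x\in\mathscr K[F](x):=\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,\{F(y)\mid y\in\hat{\mathcal R},\ |y-x|<\varepsilon\}.$$

**Definition 1.** The function $\alpha$ is *admissible* if (2) has a minimizer at every $x\in\hat{\mathcal R}$ and the following hold for every selection $\kappa$ of minimizers. A closed-loop solution starts from each point of $\hat{\mathcal R}$. Every maximal solution exists for all future times and tends to the origin. The origin is Lyapunov stable.

In these terms, [2, Theorem 1] says that an admissible $\alpha$ exists if Assumption 1 holds and the input in (3) can be chosen continuously in $x$.

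### B. Sample-and-Hold Operation

An input signal is *$\delta$-held* if it is constant on each interval $[k\delta,(k+1)\delta)$, $k\in\mathbb N_0$. For such inputs we work in the following setting.

**Assumption 2.** The set $\mathcal U$ is convex. The functions $f,L$ are $C^2$ on $\mathbb R^n\times\mathbb R^m$, and $\hat V,\hat h$ are $C^3$ on $\mathbb R^n$. Both $f(x,u)$ and $L(x,u)-u^\top Ru$ are affine in $u$, where $R$ is a constant symmetric matrix with least eigenvalue $\mu>0$. For some $\ell>0$,
$$L(x,u)\ge\ell(|x|^2+|u|^2)\quad\text{on }\hat{\mathcal R}\times\mathcal U.$$

This covers the setting in which [2] implements ∂MPC: polynomial control-affine dynamics, polynomial certificates, a polytope $\mathcal U$, and $L=x^\top Qx+u^\top Ru$ with $Q,R\succ0$.

## III. Methodology

We begin with continuous updating.

**Theorem 1.** *Under Assumption 1, an admissible $\alpha$ exists. If Assumption 2 also holds, there is $a_0>0$ such that, for every $a\ge a_0$, the function $\alpha(s)=as$ is admissible and the optimal value of (2) is nonpositive on $\hat{\mathcal R}$.*

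To define the sampled scheme, let both assumptions hold, fix a gain $a>0$, and write $B_\lambda=\psi+\lambda\hat h$. The following are chosen offline:

- a closed ball $\mathcal N$ containing all points within distance one of $\hat{\mathcal R}$, and a bound $M$ for $|f|$ on $\mathcal N\times\mathcal U$;
- a simplex $Z\supseteq\{z\mid |z|\le M+1\}$ with vertices $z_0,\dots,z_n$, and $\varrho=\max_j|z_j|$;
- a bound $K>0$ on $\mathcal N\times\mathcal U$ for the norms of $\nabla_xH$, of $\nabla_xB_\lambda$ and $\nabla^2_{xx}B_\lambda$ for all $|\lambda|\le a$, and of $\nabla^2_{uu}\langle\nabla_xB_a,f\rangle$.

Set
$$c_1=K\varrho^2/2,\qquad c_2=2\sqrt{K\varrho/\mu},\qquad c_3=3c_1+Kc_2^2/4 .$$

At a sampled state $x$, the *predictor* solves
$$\begin{aligned}&\min_{u\in\mathcal U,\ |\lambda|\le a}\ H(x,u)\\ &\text{subject to}\quad B_\lambda(x+\delta z_j,u)\le c_1\delta^2,\quad j=0,\dots,n.\end{aligned} \tag{4}$$
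Denote its optimal input by $\bar u$. Vertex constraints for a common input appear in [14], and a variable decay rate appears in [17].

For $g\in\{H,B_a\}$, define
$$g^\delta(x,u)=g(x,u)+\tfrac\delta2\langle\nabla_xg(x,u),f(x,u)\rangle .$$
This function is quadratic in $u$. It approximates the mean of $g$ over one period, in the spirit of [12]. The *corrector* solves
$$\begin{aligned}&\min_{u\in\mathcal U,\ \|u-\bar u\|_\infty\le c_2\sqrt\delta}\ H^\delta(x,u)\\ &\text{subject to}\quad B_a^\delta(x,\bar u)+\langle\nabla_uB_a^\delta(x,\bar u),u-\bar u\rangle\le c_3\delta^2 .\end{aligned} \tag{5}$$
Its solution $u^\star$ is held for one period. The central result of the paper concerns this loop.

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is $a_0>0$ such that, for each $a\ge a_0$, there are $\delta_0,C,\omega>0$ with the following property. For every $\delta\in(0,\delta_0]$ there is a compact set $\hat{\mathcal R}_\delta$ with*
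$$\{x\mid\hat h(x)\le-C\delta^2\}\subseteq\hat{\mathcal R}_\delta\subseteq\hat{\mathcal R} \tag{6}$$
*such that the sampled loop satisfies, for every $x(0)\in\hat{\mathcal R}_\delta$:*

1. *at every sample, (4) and (5) are convex and feasible, and they determine $\bar u$ and $u^\star$ uniquely;*
2. *$x(k\delta)\in\hat{\mathcal R}_\delta$ for all $k\in\mathbb N_0$, and $x(t)\in\hat{\mathcal R}$ for all $t\ge0$;*
3. *$|x(t)|\le Ce^{-\omega t}|x(0)|$ for all $t\ge0$, and*
$$\int_0^\infty L(x(t),u(t))\,\mathrm dt\le(1+C\delta^2)\,\hat V(x(0)). \tag{7}$$

Both inequalities in (3) may be equalities. In particular, $\hat V$ may be the exact infinite-horizon value function when that is smooth, and (7) then bounds the suboptimality.

Theorem 1 is strictly more general than [2, Theorem 1]. Take
$$f=x+u,\quad \mathcal U=[-1,1]\cup\{\pm3\},\quad L=x^2+u^2,\quad \hat V=6x^2,\quad \hat h=x^2-4.$$
Condition (3) holds with $u=-2x$ for $|x|\le\frac12$ and $u=-3\operatorname{sgn}x$ otherwise. A continuous choice would vanish at the origin. It would therefore stay in $[-1,1]$ and violate (3) at $x=2$.

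In the proofs, $C$ is a positive constant that may change from line to line. It depends only on the data and the offline choices, never on $\delta$ or the state. "Small $\delta$" means below a threshold, at most one, with the same dependence.

### A. The Comparison Function

Let $W(x)=\min_{u\in\mathcal U}L(x,u)$, which is continuous and positive definite. The first lemma adapts [2, Lemma 3]. A related result for control-affine systems is [18, Proposition V.6].

**Lemma 1.** *Under Assumption 1, there is $\alpha$ of extended class $\mathcal K$ such that, at each $x\in\hat{\mathcal R}$, some $u$ feasible for (2) has $H(x,u)\le W(x)/2$.*

*Proof.* The minimum
$$\Psi(x)=\min\{\psi(x,u)\mid u\in\mathcal U,\ H(x,u)\le W(x)/2\}$$
is attained and bounded on $\hat{\mathcal R}$. For $s\ge0$, let $b(s)$ be the supremum of $\max\{\Psi,0\}$ over $\{-s\le\hat h\le0\}$. Then $b$ is bounded and nondecreasing.

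Suppose $y_k\in\hat{\mathcal R}$ tends to $\bar x\in\partial\hat{\mathcal R}$, and let $u_0$ satisfy (3) at $\bar x$. Since $H(\bar x,u_0)\le0<W(\bar x)/2$, we have $\Psi(y_k)\le\psi(y_k,u_0)$ for large $k$. Hence $\limsup\Psi(y_k)\le0$. By compactness, $b(s)\to b(0)=0$ as $s\to0$.

Put $\alpha(s)=s+\int_1^2b(s\tau)\,\mathrm d\tau$ for $s\ge0$, and extend it as an odd function. It is continuous and strictly increasing, and $\alpha\ge b$ on $[0,\infty)$. The minimizer defining $\Psi(x)$ is the required input. ∎

From here on, Assumptions 1 and 2 are in force, except for the first claim of Theorem 1. Strong convexity lets us repair a small violation of $H\le0$ by a small change of input.

**Lemma 2.** *Let $v,v'\in\mathcal U$ and $\varepsilon>0$ satisfy $H(y,v)\le\varepsilon$ and $H(y,v')\le0$. Then some $u$ on the segment $[v,v']$ has $H(y,u)\le0$ and $|u-v|\le\sqrt{\varepsilon/\mu}$.*

*Proof.* If $\mu|v-v'|^2\le\varepsilon$, take $u=v'$. Otherwise, let $\theta=\varepsilon/(\mu|v-v'|^2)<1$ and $u=(1-\theta)v+\theta v'$. Then
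$$H(y,u)\le(1-\theta)\varepsilon-\mu\theta(1-\theta)|v-v'|^2=0,$$
and $|u-v|^2=\theta\varepsilon/\mu$. ∎

By itself, Lemma 2 would give a comparison function of order $\sqrt s$. The next lemma improves this to a linear one, much as Glaeser's inequality [19] improves the regularity of square roots.

**Lemma 3.** *There are $a_0>0$ and $s_0\in(0,1]$ such that, for all $a\ge a_0$:*

1. *each $y\in\hat{\mathcal R}$ admits $u\in\mathcal U$ with $H(y,u)\le0$ and $B_a(y,u)\le0$;*
2. *each $y$ at distance $s\in(0,s_0]$ from $\hat{\mathcal R}$ admits $u\in\mathcal U$ with $H(y,u)\le Ks$ and $B_{-a}(y,u)\le0$.*

*Proof.* The constants $C$ in this proof do not depend on $a$.

*(i) Geometry.* For $\bar x\in\partial\hat{\mathcal R}$, let $\nu=-\nabla\hat h(\bar x)/|\nabla\hat h(\bar x)|$. By compactness and Taylor's theorem, there are $\gamma>0$ and $s_0\in(0,1]$, independent of $\bar x$, with
$$\hat h(\bar x+s\nu)\le-\gamma s,\qquad\hat h(\bar x-s\nu)\ge\gamma s\qquad(0\le s\le s_0). \tag{8}$$
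A point at distance $s\le s_0$ from the boundary equals $\bar x\pm s\nu$, where $\bar x$ is a nearest boundary point. The sign is positive inside $\hat{\mathcal R}$ and negative outside.

*(ii) A Lipschitz bound along the normal.* Let $A(y)=\{u\in\mathcal U\mid H(y,u)\le0\}$, which is nonempty and compact for $y\in\hat{\mathcal R}$. Fix $\bar x$ and an input $u_0$ satisfying (3) there. For $0\le s\le s_0$, put
$$d(s)=\operatorname{dist}(u_0,A(\bar x+s\nu)).$$
If $y,y'\in\hat{\mathcal R}$ and $u\in A(y)$, then $H(y',u)\le C|y-y'|$. Lemma 2 gives $\operatorname{dist}(u,A(y'))\le C|y-y'|^{1/2}$, so $d$ is continuous.

For large $\Lambda>0$, the function $H(x,u)+\Lambda|x|^2-\frac\mu2|u|^2$ is jointly convex on $\mathcal N\times\mathcal U$. Indeed, the Hessian of $H$ is bounded there, and the $uu$-block of the modified Hessian is $2R-\mu I\succeq\mu I$.

Put $q=\sqrt{2\Lambda/\mu}$. Suppose $0<s\le t\le s_0$ and $d(t)\ge qt$. Let $u_t$ attain $d(t)$, and set $\theta=s/t$. Convexity gives
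$$H\big(\bar x+s\nu,(1-\theta)u_0+\theta u_t\big)\le\theta(1-\theta)\big(\Lambda t^2-\tfrac\mu2d(t)^2\big)\le0,$$
and therefore $d(s)\le s\,d(t)/t$.

Whenever $d(s)>qs$, apply this with the first $t\in[s,s_0]$ at which $d(t)=qt$, or with $t=s_0$ if there is none. In every case,
$$d(s)\le s\max\{q,\ \operatorname{diam}(\mathcal U)/s_0\}.$$

*(iii) Conclusion.* For $y=\bar x+s\nu$, step (ii) yields $u\in A(y)$ with $|u-u_0|\le Cs$. By (8), $\psi(y,u)\le Cs\le-(C/\gamma)\hat h(y)$. On the rest of $\hat{\mathcal R}$, the function $-\hat h$ has a positive lower bound and $\psi$ is bounded. There, any $u\in A(y)$ works for large $a$.

For $y=\bar x-s\nu$, take $u=u_0$. Then $H(y,u_0)\le Ks$ and $\psi(y,u_0)\le Cs\le(C/\gamma)\hat h(y)$. ∎

*Proof of Theorem 1.* Take $\alpha$ from Lemma 1 or, for the second claim, take $\alpha(s)=as$ with $a\ge a_0$ from Lemma 3. The feasible set of (2) is nonempty and compact. The optimal value is at most $W/2$ in the first case and at most zero in the second.

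The remainder follows the argument of [2, Lemmas 5 and 6]. For any selection of minimizers, $v=F(x)$ satisfies
$$\langle\nabla\hat h(x),v\rangle\le\alpha(-\hat h(x)),\qquad\langle\nabla\hat V(x),v\rangle\le-W(x)/2 .$$
These inequalities are linear in $v$ and continuous in $x$, and $F$ is bounded. They therefore hold for all $v\in\mathscr K[F](x)$.

The map $\mathscr K[F]$ is upper semicontinuous with nonempty compact convex values. By the first inequality, these values lie in the tangent cones of the compact set $\hat{\mathcal R}$. Under these conditions, the viability theorem [20, Chapter 4] gives a solution in $\hat{\mathcal R}$ from every initial point. A solution on a bounded interval is Lipschitz, has a limit in $\hat{\mathcal R}$, and can be continued. Maximal solutions thus exist for all future times.

By the second inequality, the sublevel sets of $\hat V$ in $\hat{\mathcal R}$ are invariant. Those of positive level form a neighborhood basis of the origin, which gives stability. Outside any one of them, $\hat V$ decreases at a rate bounded away from zero, which gives convergence. ∎

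### B. Predictor and Corrector

Fix $a\ge a_0$. An input chosen for one state generally violates the barrier inequality by $O(\delta)$ at distance $\delta$. A minimax argument shows that a suitably chosen input violates it by only $O(\delta^2)$.

**Lemma 4.** *Let $(1+\varrho)\delta\le s_0$ and $\operatorname{dist}(x,\hat{\mathcal R})\le\delta$. Then (4) is convex and feasible, $\bar u$ is unique, and*
$$H(y,\bar u)\le\mu c_2^2\delta,\qquad B_a(y,\bar u)\le2c_1\delta^2\qquad\text{for all }y\in(x+\delta Z)\cap\hat{\mathcal R}. \tag{9}$$

*Proof.* Every point of $x+\delta Z$ is within $(1+\varrho)\delta$ of $\hat{\mathcal R}$, and so lies in $\mathcal N$. Let $y_j=x+\delta z_j$. For a probability vector $\theta$, let $y_\theta=\sum_j\theta_jy_j$. Taylor expansion at $y_\theta$ gives, for $u\in\mathcal U$ and $|\lambda|\le a$,
$$\Big|\sum_j\theta_jB_\lambda(y_j,u)-B_\lambda(y_\theta,u)\Big|\le\frac K2\sum_j\theta_j|y_j-y_\theta|^2\le\frac K2\sum_j\theta_j|y_j-x|^2\le c_1\delta^2. \tag{10}$$

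Consider the compact convex set
$$\mathcal A=\{(u,\lambda)\in\mathcal U\times[-a,a]\mid H(x,u)\le3K\varrho\delta\}.$$
For each $\theta$, Lemma 3 provides $u\in\mathcal U$ and $\lambda\in\{a,-a\}$ with $B_\lambda(y_\theta,u)\le0$ and $H(y_\theta,u)\le K(1+\varrho)\delta$. Since $|y_\theta-x|\le\varrho\delta$ and $\varrho\ge1$, this pair lies in $\mathcal A$. By (10),
$$\max_\theta\ \min_{(u,\lambda)\in\mathcal A}\ \sum_j\theta_jB_\lambda(y_j,u)\le c_1\delta^2 .$$
The sum is affine in $\theta$ and affine in $(u,\lambda)$, and both domains are nonempty, compact, and convex. By the minimax theorem [21], the maximum and minimum can be interchanged. Hence some pair in $\mathcal A$ is feasible for (4).

The feasible set of (4) is compact and convex, and $H$ is strictly convex in $u$. So $\bar u$ exists, is unique, and satisfies $H(x,\bar u)\le3K\varrho\delta$. Consequently $H(y,\bar u)\le4K\varrho\delta=\mu c_2^2\delta$ on $x+\delta Z$.

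If $(\bar u,\bar\lambda)$ is optimal, then (10) gives $B_{\bar\lambda}(y,\bar u)\le2c_1\delta^2$ on $x+\delta Z$. Finally, $B_a\le B_{\bar\lambda}$ wherever $\hat h\le0$. ∎

The bound on $H$ in (9) is only of first order. The corrector removes this defect.

**Lemma 5.** *There is $\sigma_0>0$ such that the following holds for small $\delta$ and $\hat h(x)\le-\sigma_0\delta^2$. Problem (5) is strictly convex and feasible, and*
$$H^\delta(x,u^\star)\le C\delta^2|x|^2,\qquad B_a^\delta(x,u^\star)\le C\delta^2. \tag{11}$$

*Proof.* The Hessian of the objective is $2R+O(\delta)$, so (5) is strictly convex for small $\delta$. We construct a feasible input with a small objective value.

*(i) Midpoints stay in $\hat{\mathcal R}$.* Define
$$\mathcal U_1=\{v\in\mathcal U\mid |v-\bar u|\le c_2\sqrt\delta,\ \ B_a(x,v)\le(2c_1+KM)\delta\}.$$
This set is compact and convex, and it contains $\bar u$ by (9). For $v\in\mathcal U_1$, the point $y(v)=x+\frac\delta2f(x,v)$ lies in $x+\delta Z$. If $a\delta\le1$, then
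$$\hat h(y(v))\le(1-\tfrac{a\delta}2)\hat h(x)+\tfrac\delta2B_a(x,v)+C\delta^2\le\tfrac12\hat h(x)+C\delta^2 .$$
Thus $y(v)\in\hat{\mathcal R}$ if $\sigma_0$ is large enough.

*(ii) An input that is good at its own midpoint.* For $v\in\mathcal U_1$, let
$$\Gamma(v)=\{u\in\mathcal U_1\mid H(y(v),u)\le0,\ \ B_a(y(v),u)\le2c_1\delta^2\}.$$
This map has convex values and a closed graph.

To see that $\Gamma(v)$ is nonempty, let $v'$ be the input from Lemma 3(1) at $y(v)$. By (9) and Lemma 2, some $u\in[\bar u,v']$ has $H(y(v),u)\le0$ and $|u-\bar u|\le c_2\sqrt\delta$. Because $B_a$ is affine in $u$, we also have $B_a(y(v),u)\le2c_1\delta^2$. This implies $B_a(x,u)\le(2c_1+KM)\delta$, so $u\in\Gamma(v)$.

A map with closed graph and nonempty convex values from a nonempty compact convex subset of $\mathbb R^m$ into itself has a fixed point [22]. Let $u^\dagger\in\Gamma(u^\dagger)$ and $y=y(u^\dagger)$.

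*(iii) The constraint.* The Hessian of $B_a^\delta(x,\cdot)$ has norm at most $K\delta/2$. Hence the left side of the constraint in (5) differs from $B_a^\delta(x,u)$ by at most $K\delta|u-\bar u|^2/4$. Moreover,
$$B_a^\delta(x,u^\dagger)\le B_a(y,u^\dagger)+KM^2\delta^2/8\le3c_1\delta^2 .$$
So $u^\dagger$ is feasible for (5). The same error bound gives $B_a^\delta(x,u^\star)\le(c_3+mKc_2^2/4)\delta^2$.

*(iv) The objective.* We have $H(y,u^\dagger)\le0$, $\nabla\hat V(0)=0$, and $f(0,0)=0$. Therefore
$$\ell(|y|^2+|u^\dagger|^2)\le L(y,u^\dagger)\le C|y|(|y|+|u^\dagger|).$$
It follows that $|u^\dagger|\le C|y|\le C|x|+C\delta|u^\dagger|$, and so $|u^\dagger|\le C|x|$ for small $\delta$. By optimality and Taylor's theorem,
$$H^\delta(x,u^\star)\le H^\delta(x,u^\dagger)\le H(y,u^\dagger)+C\delta^2|f(x,u^\dagger)|^2\le C\delta^2|x|^2 .\qquad∎$$

The fixed point is used only in the proof. The controller never computes it.

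### C. Recursive Feasibility

We next pass from (11) to the true motion over one period.

**Lemma 6.** *After enlarging $\sigma_0$, the following holds for small $\delta$ and $\hat h(x)\le-\sigma_0\delta^2$. The solution $\xi$ of (1) with $\xi(0)=x$ and constant input $u^\star$ stays in $\hat{\mathcal R}$ on $[0,\delta]$. With a constant $C_h$, its endpoint $x^+=\xi(\delta)$ satisfies*
$$\hat h(x^+)\le e^{-2a\delta}\hat h(x)+C_h\delta^3, \tag{12}$$
$$\hat V(x^+)-\hat V(x)\le-(1-C\delta^2)\int_0^\delta L(\xi,u^\star)\,\mathrm dt\le-\tfrac\ell4\delta|x|^2 . \tag{13}$$

*Proof.* For $M\delta<1$, the solution stays in $\mathcal N$. For $g\in\{H,B_a\}$, let $\varphi(t)=g(\xi(t),u^\star)$. Since $g^\delta(x,u^\star)=\varphi(0)+\frac\delta2\varphi'(0)$,
$$\int_0^\delta\varphi\,\mathrm dt\le\delta g^\delta(x,u^\star)+\frac{\delta^3}6\max_{[0,\delta]}|\varphi''|, \tag{14}$$
where $\varphi''=f^\top(\nabla_{xx}^2g)f+\langle\nabla_xg,(\partial_xf)f\rangle$ is bounded.

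Take $g=B_a$. Then (11) and (14) give
$$\hat h(x^+)-\hat h(x)+a\int_0^\delta\hat h(\xi)\,\mathrm dt\le C\delta^3.$$
The second derivative of $\hat h\circ\xi$ is bounded, so the trapezoidal rule yields
$$(1+\tfrac{a\delta}2)\hat h(x^+)\le(1-\tfrac{a\delta}2)\hat h(x)+C\delta^3 .$$
For $a\delta\le\frac12$ we have $(1-\frac{a\delta}2)/(1+\frac{a\delta}2)\ge1-a\delta\ge e^{-2a\delta}$. As $\hat h(x)\le0$, this proves (12).

Linear interpolation now gives, for small $\delta$,
$$\hat h(\xi(t))\le\max\{\hat h(x),\hat h(x^+)\}+C\delta^2\le\tfrac12\hat h(x)+C\delta^2.$$
Enlarging $\sigma_0$ leaves these constants valid and makes the right side nonpositive.

Next take $g=H$, and let $r^2=|x|^2+|u^\star|^2$. Gronwall's inequality gives $|\xi(t)-x|\le C\delta r$. For small $\delta$, therefore,
$$r^2/2\le|\xi(t)|^2+|u^\star|^2\le2r^2,\qquad \int_0^\delta L(\xi,u^\star)\,\mathrm dt\ge\ell\delta r^2/2 .$$
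Both $L$ and $\hat V$ have an interior minimum at the origin, and $f(0,0)=0$. Hence $\nabla_xH(0,0)=0$. Along the solution, $|\nabla_xH|$ and $|f|$ are then at most $Cr$, so $|\varphi''|\le Cr^2$. By (11) and (14),
$$\hat V(x^+)-\hat V(x)+\int_0^\delta L\,\mathrm dt=\int_0^\delta\varphi\,\mathrm dt\le C\delta^3r^2\le C\delta^2\int_0^\delta L\,\mathrm dt .$$
This gives (13) once $C\delta^2\le\frac12$. ∎

Inequality (12) allows the state to drift toward the boundary. By (13), however, the state can spend only a bounded time near the boundary. We express this by adding a small multiple of $e^{\beta\hat V}$ to $\hat h$. Combining barrier and Lyapunov functions is a familiar device; see [23] and its references.

Define
$$\eta=-\hat h(0)/2,\qquad w=\tfrac\ell4\min\{|x|^2\mid-\eta\le\hat h(x)\le0\}>0,$$
$$\beta=(2a+1)/w,\qquad\sigma=\max\{\sigma_0,C_h,3c_1\},$$
and
$$\Phi=\hat h+\sigma\delta^2e^{\beta\hat V},\qquad\hat{\mathcal R}_\delta=\{x\in\hat{\mathcal R}\mid\Phi(x)\le0\}.$$
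This set is compact. It satisfies (6) because $\hat V$ is bounded on $\hat{\mathcal R}$. On it we have $\hat h\le-\sigma_0\delta^2$, so Lemmas 4–6 apply.

**Lemma 7.** *For small $\delta$, $x\in\hat{\mathcal R}_\delta$ implies $x^+\in\hat{\mathcal R}_\delta$.*

*Proof.* Lemma 6 gives $x^+\in\hat{\mathcal R}$. If $\hat h(x)<-\eta$, then (12) yields $\Phi(x^+)\le-\eta/2+C\delta^2\le0$.

Otherwise, (13) gives $\hat V(x)\ge\hat V(x^+)+w\delta$. By (12) and the choice of $\beta$,
$$\hat h(x^+)\le-\sigma\delta^2e^{\beta\hat V(x)-2a\delta}+C_h\delta^3\le-\sigma\delta^2(1+\delta)e^{\beta\hat V(x^+)}+C_h\delta^3 .$$
Since $\sigma e^{\beta\hat V(x^+)}\ge C_h$, we obtain $\Phi(x^+)\le0$. ∎

### D. Exponential Stability and Cost

*Proof of Theorem 2.* Claims 1 and 2 follow from Lemmas 4–7 by induction. Summing (13) and using $\hat V\ge0$ gives
$$\int_{k\delta}^\infty L\,\mathrm dt\le(1+C\delta^2)\,\hat V(x(k\delta)), \tag{15}$$
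which is (7) for $k=0$.

There is $\bar v>0$ with $\hat V(x)\le\bar v|x|^2$ on $\hat{\mathcal R}$. With $\omega=\ell/(8\bar v)$, inequality (13) gives
$$\hat V(x(k\delta))\le\bar v\,e^{-2\omega k\delta}|x(0)|^2.$$
Along the trajectory, $\big|\frac{\mathrm d}{\mathrm dt}|x|^2\big|\le C(|x|^2+|u|^2)\le CL$. Also $\liminf_{t\to\infty}|x(t)|=0$, because the cost is finite. For $t\in[k\delta,(k+1)\delta)$, it follows from (15) that
$$|x(t)|^2\le C\int_t^\infty L\,\mathrm d\tau\le C\hat V(x(k\delta))\le Ce^{-2\omega t}|x(0)|^2 .\qquad∎$$

### E. QP-based Feedback Law

If $\mathcal U$ is a polytope, then (4) and (5) are convex QPs. Table I lists their sizes. For $\delta=0$ and $x\in\hat{\mathcal R}$, the scheme returns the solution of (2) with $\alpha(s)=as$. Certificates from the sum-of-squares synthesis of [2] that meet Assumptions 1 and 2 can be used unchanged, although the gain $a$ may have to be raised.

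**Table I.** Problem sizes, not counting the constraint $u\in\mathcal U$.

| | ∂MPC (2) | Predictor (4) | Corrector (5) |
|---|---|---|---|
| Variables | $m$ | $m+1$ | $m$ |
| Barrier constraints | $1$ | $n+1$ | $1$ |
| Simple bounds | $0$ | $2$ | $2m$ |

If only safety is needed, the predictor suffices. It also tolerates measurement errors much larger than the lost layer.

**Corollary 1.** *In the setting of Theorem 2, let $\delta$ be small. Let $0=t_0<t_1<\cdots$ tend to infinity with $t_{k+1}-t_k\le\delta$. On $[t_k,t_{k+1})$, apply the input $\bar u$ obtained from (4) at any $\tilde x_k$ with $|\tilde x_k-x(t_k)|\le\delta$. If $x(0)\in\hat{\mathcal R}_\delta$, then (4) stays feasible and $x(t)\in\hat{\mathcal R}_\delta$ for all $t\ge0$.*

*Proof.* Suppose $x(t_k)\in\hat{\mathcal R}_\delta$. Lemma 4 applies at $\tilde x_k$. On $[t_k,t_{k+1}]$ we have $|x(t)-\tilde x_k|\le(M+1)\delta$, so $x(t)\in\tilde x_k+\delta Z$.

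Since $\hat{\mathcal R}_\delta\subset\operatorname{int}\hat{\mathcal R}$, the trajectory can leave $\hat{\mathcal R}_\delta$ only at a point of $\hat{\mathcal R}$ where $\Phi=0$. There, $E:=-\hat h=\sigma\delta^2e^{\beta\hat V}$ is at most $\eta$ for small $\delta$, and so $L\ge4w$. By (9), $\frac{\mathrm d}{\mathrm dt}\hat V\le-4w+\mu c_2^2\delta\le-w$, and
$$\tfrac{\mathrm d}{\mathrm dt}\Phi\le aE+2c_1\delta^2-\beta wE\le2c_1\delta^2-\sigma\delta^2<0 .$$
Thus no exit occurs, and induction on $k$ completes the proof. ∎

## IV. Lower Bounds

Three examples show that the original law needs modification and that the orders in (6) and (7) are optimal.

**Proposition 1.** *Each statement below holds for some problem that has $\mathcal X=\hat{\mathcal R}$, satisfies Assumptions 1 and 2, and satisfies (3) with a linear feedback.*

1. *($\mathcal U$ a square.) For every $\alpha$ of extended class $\mathcal K$ there is $c>0$ such that, for all sufficiently small $\delta$, holding the solution of (2) over each period drives some state with $\hat h=-c\delta$ out of $\mathcal X$.*
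2. *($\mathcal U$ a disc.) There is $c>0$ such that, for all sufficiently small $\delta$, some state with $\hat h\le-c\delta^2$ leaves $\mathcal X$ under every $\delta$-held input.*
3. *($\mathcal U$ an interval.) Every $\delta$-held input has cost at least $\sqrt{1+\delta^2/12}\;\hat V(x(0))$.*

The next three subsections prove these statements. In each, $L=|x|^2+|u|^2$, and the linear feedback is $u=-x$.

### A. Holding the Original Law

Let $f=u$, $\mathcal U=[-10,10]^2$, $\hat V=x_1^2+9x_2^2$, and $\hat h=|x-(-1,3)|^2-20$. On $\hat{\mathcal R}$ we have $-x\in\mathcal U$ and $H(x,-x)=-16x_2^2$. The velocity $-x$ points into the disc $\hat{\mathcal R}$, so (3) holds.

At the boundary point $p=(3,1)$, the unconstrained minimizer of $H$ is $(-3,-9)$, for which $\psi=12>0$. The solution of (2) is its projection $(-4.2,-8.4)\in\operatorname{int}\mathcal U$ onto the constraint half-plane. By continuity, on a neighborhood $P$ of $p$ the constraint is active and the solution has $|u|\ge9$. For $x\in P\cap\hat{\mathcal R}$,
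$$\hat h(x+\delta u)=\hat h(x)+\delta\alpha(-\hat h(x))+\delta^2|u|^2\ge\hat h(x)+81\delta^2 .$$

Trajectories from a smaller neighborhood of $p$ stay in $P$ for a time $T>0$ independent of $\delta$. For $\delta\le T$, this time contains at least $T/(2\delta)$ full periods. Any such trajectory that starts with $\hat h=-40T\delta$ therefore leaves $\hat{\mathcal R}$. ∎

### B. Loss of Region

Let $\mathcal U$ be the unit disc, $\hat h=|x|^2-1$, and $\hat V=4x_1^2+8x_2^2$. Let $\chi:\mathbb R^2\to[0,1]$ be smooth, equal to one near $p_0=(1,1)/\sqrt2$, and compactly supported in $\{x_1x_2>\frac14\}$. Put $Sx=(x_2,-x_1)$ and
$$f(x,u)=Sx+\chi(x)x+u .$$
For $u=-x$ we have $\psi=-2(1-\chi)|x|^2\le0$ and
$$H=2|x|^2-8x_1x_2-2(1-\chi)\hat V.$$
This is nonpositive on $\hat{\mathcal R}$ when $x_1x_2\ge\frac14$. Otherwise it equals $-(6x_1^2+8x_1x_2+14x_2^2)\le0$. Hence (3) holds.

Choose $T\in(0,1]$ so that, for $0\le s\le T$, every trajectory from $(1-s)p_0$ stays in $\{\chi=1\}$ on $[0,T]$. Let $p(t)=e^{St}p_0$, a rotating unit vector. Since $S$ is skew-symmetric,
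$$\tfrac{\mathrm d}{\mathrm dt}\big(e^{-t}\langle p,x\rangle\big)=e^{-t}\langle p,u\rangle .$$
Let $\delta\le T$ and $T'=\delta\lfloor T/\delta\rfloor\ge T/2$. If $|x(T')|\le1$, then integration and $|u|\le1$ give
$$s\ge\int_0^{T'}e^{-t}\big(1+\langle p,u\rangle\big)\,\mathrm dt\ge\frac{e^{-T}}2\int_0^{T'}|p+u|^2\,\mathrm dt .$$

Over one period, a constant $u$ minimizes $\int|p+u|^2\,\mathrm dt$ when $-u$ is the mean of $p$. The minimum is
$$\delta-\frac{2(1-\cos\delta)}{\delta}\ge\frac{\delta^3}{12}-\frac{\delta^5}{360}\ge\frac{\delta^3}{13}.$$
A safe $\delta$-held input thus requires $s\ge Te^{-T}\delta^2/52$. For $s=Te^{-T}\delta^2/53$ none exists, although $\hat h((1-s)p_0)\le-s$. ∎

### C. Loss of Performance

Let $f=u$, $\mathcal U=[-1,1]$, $\hat V=x^2$, and $\hat h=x^2-1$. Then $H=(x+u)^2$, and (3) holds. Consider one period from $x$ to $x^+$ with input $u$ and midpoint $y=x+\delta u/2$. With $b=\sqrt{1+\delta^2/12}$, its cost is
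$$\delta(y^2+b^2u^2)\ge-2b\,\delta yu=b\big(x^2-(x^+)^2\big).$$
If the total cost is finite, the midpoints and inputs tend to zero, and so do the samples. Summing over all periods gives the claim. ∎

### D. Discussion

The results are sharp in order, but the constants are not optimized. The bound on the lost layer contains the factor $e^{\beta\max_{\hat{\mathcal R}}\hat V}$, and $\delta_0$ may be conservative. We have not tested the scheme numerically.

For polytopic $\mathcal U$, the cost order is optimal by Section IV-C. We do not know whether a thinner layer is possible in that case. The minimax step also relies on there being a single barrier, as in [2].

## V. Conclusion

The guarantees of infinitesimal-horizon MPC need only a pointwise terminal condition. For smooth control-affine problems satisfying Assumption 2, they extend to every sufficiently small fixed sampling period, with the same certificates and two small convex programs per sample. Safety between samples and convergence to the origin are exact. Region and cost deteriorate at second order in the period, which is the best possible order over this class.
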